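# Advice at Zero Pseudo-Distance Can Leave Stackelberg Strategies Exponentially Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Handina et al. (2026) measure advice about a no-regret learner by a pseudo-distance $\Gamma$. They state that a good simulator lets an optimizer find an approximate Stackelberg strategy in polynomially many interactions. We show that this fails even when $\Gamma=0$, and we determine how much such advice helps in the worst case.

We consider games with $N$ optimizer actions in which nonempty best-response regions have volume at least $v$ and the learner's payoff columns are $v$-separated. For fixed $N\ge3$, with the other parameters polynomial in $1/v$, the number of rounds needed is $\exp(\tilde\Theta(1/v))$ against anytime no-regret learners and $\exp(\tilde\Theta(v^{-(N-2)/(N-1)}))$ against mean-based ones. A simulator with $\Gamma=0$ changes neither bound. A payoff prediction with $\Gamma=0$ changes only the second. It replaces $N$ by the number $r$ of actions that the predicted strategy leaves unused, and the cost is polynomial exactly when $r\le2$. Finally, we give $N\times(N+1)$ games with $v=e^{-\Theta(N)}$ that need $2^{2^{\Theta(N)}}$ rounds against a mean-based learner, despite advice with $\Gamma=0$.

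## 1 INTRODUCTION

An optimizer who knows the payoffs of a no-regret learner can, under mild conditions, earn nearly the Stackelberg value (Deng et al., 2019). Without this knowledge it has to explore. Exploration is slow when the learner remembers the whole history, and it can take exponentially many rounds (Brown et al., 2023).

Handina et al. (2026) propose to avoid this cost with machine-learned advice, given as a simulator of the learner or as a prediction of its payoff matrix. Their pseudo-distance $\Gamma$ scores advice by how well its Stackelberg strategy performs in the true game. Their Theorem 3.10 states that a no-regret simulator with $\Gamma\le\delta$ yields a $(\delta+\varepsilon)$-optimal strategy after polynomially many interactions. Their negative results concern advice that comes with no guarantee. We study the most favorable case:

> *How many rounds does an optimizer save when it is promised that its advice has $\Gamma=0$?*

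**Contributions:** In the worst case, a simulator with $\Gamma=0$ saves essentially nothing (Theorem 3.1). With only two optimizer actions, $\exp(\Omega(1/\varepsilon))$ rounds can be necessary under the hypotheses of Theorem 3.10 of Handina et al. That theorem is therefore false as stated.

A payoff prediction can reveal the Stackelberg strategy exactly. The optimizer must still perturb this strategy to break the learner's ties, and we show that this step alone can take exponentially many rounds (Theorem 3.2). When best-response regions may be exponentially small, it can take a number of rounds doubly exponential in the number of actions (Theorem 3.3). The earlier lower bounds that we know of are singly exponential in the number of actions, even without advice.

Theorems 3.4 and 3.5 give upper bounds that match up to logarithmic factors in the exponent. Put $\theta(n)=(n-2)/(n-1)$ for $n\ge2$, and $\theta(0)=\theta(1)=0$. The table gives the **logarithm** of the worst-case number of rounds.

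| Advice | All anytime no-regret learners | Mean-based learners |
|---|---|---|
| None | $\tilde\Theta(1/v)$ | $\tilde\Theta(v^{-\theta(N)})$ |
| Simulator, $\Gamma=0$ | $\tilde\Theta(1/v)$ | $\tilde\Theta(v^{-\theta(N)})$ |
| Prediction, $\Gamma=0$, $r$ unused actions | $\tilde\Theta(1/v)$ | $\tilde\Theta(v^{-\theta(r)})$ |

Here the games satisfy Assumption 2.1, $N\ge3$ is fixed, and $\varepsilon\le1/2$. The number of learner actions, the regret constant, $1/\varepsilon$, and the inverse of the smallest positive predicted probability are polynomial in $1/v$. The tilde hides powers of $\ln(1/v)$.

### 1.1 Related Work

**Learning to Commit from Queries:** Letchford et al. (2009) locate best-response regions by random sampling. Blum et al. (2014) and Haghtalab et al. (2022) optimize over such regions with membership queries. Our upper bounds use both ideas. Peng et al. (2019) prove an exponential query lower bound by hiding a small region among many possible locations; see also Bacchiocchi et al. (2025). Our constructions use the same device.

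**Learning to Commit against Learners:** Brown et al. (2023) simulate $Q$ best-response queries in $\mathrm{poly}(1/\varepsilon)^Q$ rounds. They also prove an $\exp(\Omega(N))$ lower bound against a mean-based learner. Ananthakrishnan et al. (2025) move the average strategy in small steps to find local equilibria. They prove an $\exp(\Omega(1/\varepsilon))$ lower bound against fictitious play, in games with at least $\varepsilon^{-5}$ optimizer actions.

The observation that moving the average multiplies the elapsed time comes from these two papers. Learners that follow a script until their regret forces a change also appear in Brown et al. Zhang et al. (2025) show that steering can be impossible when the learner is only known to be no-regret. Our lower bounds hold even when the optimizer knows the learner's algorithm.

**Advice in Games:** The two forms of advice and the pseudo-distance are due to Handina et al. (2026). What is new here is the hardness under the promise $\Gamma=0$, the matching exponents, and the doubly exponential bound.

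## 2 PRELIMINARIES

The optimizer has $N\ge2$ actions and the learner has $M$. The payoff matrices $\mathbf A,\mathbf B$ have entries in $[-1,1]$ and define bilinear utilities $u_A,u_B$. In round $t$ the players simultaneously choose mixed strategies $\alpha_t\in\Delta_N$ and $\beta_t\in\Delta_M$, and both strategies are then observed. Write
$$U^+(\alpha)=\max_{b\in BR_B(\alpha)}u_A(\alpha,b),\qquad U^-(\alpha)=\min_{b\in BR_B(\alpha)}u_A(\alpha,b),$$
where $BR_B(\alpha)$ is the set of pure best responses. The Stackelberg value is $V=\max_\alpha U^+(\alpha)$, and a maximizer is a Stackelberg strategy. Let $R_b=\{\alpha:b\in BR_B(\alpha)\}$. Volumes are normalized so that the simplex has volume one.

**Assumption 2.1** ($v$-regularity). The Stackelberg strategy is unique. Each $R_b$ is empty or has volume at least $v$. Any two columns of $\mathbf B$ differ by at least $v$ in some entry.

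With $v=\varepsilon$, this implies Assumption 2.1 of Handina et al. The last condition excludes differences between actions that are too small for a regret bound to detect.

**Learner:** A learner is *anytime no-regret* if its external regret after $t$ rounds is at most $Ct^{3/4}$, for all $t$ and all optimizer sequences. Here $C\ge1$. Let $\gamma_t=Ct^{-1/4}$. The learner is *mean-based* (Braverman et al., 2018) if, in addition, $\beta_{t+1}$ puts probability at most $\gamma_t$ on each action whose average payoff so far is more than $\gamma_t$ below the best.

The upper bounds hold with any fixed exponent below one in place of $3/4$. The learners in our lower bounds are deterministic, have regret at most $8\sqrt{Mt}$, and satisfy these definitions with $C=8\sqrt M$.

**Optimizer:** The optimizer may randomize and knows $\mathbf A$, $v$ and $C$. It plays $T$ rounds and outputs a strategy $\hat\alpha$.

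- It *finds an $\varepsilon$-optimal strategy* if $U^-(\hat\alpha)\ge V-\varepsilon$ with probability at least $2/3$. Repeating $\hat\alpha$ guarantees long-run reward $U^-(\hat\alpha)$ against every no-regret learner.
- It is *defeated* if, with probability at least $2/3$, it earns zero in every one of the $T$ rounds and $U^-(\hat\alpha)=0$.

All our hard games have $V\ge3/4$.

### 2.1 Forms of Advice

**Payoff Matrix Prediction:** The optimizer receives a matrix $\mathbf B_{pred}$. The advised strategy $S$ is the Stackelberg strategy of $(\mathbf A,\mathbf B_{pred})$.

**Simulator Advice:** The optimizer can run an algorithm $\mathcal P$ on histories of its choice and restart it at will. The algorithm is anytime no-regret for an undisclosed matrix $\hat{\mathbf B}$ such that $(\mathbf A,\hat{\mathbf B})$ is $v$-regular. The advised strategy $S$ is the Stackelberg strategy of that game. An optimizer with *budget $K$* may see the output of $\mathcal P$ on every history of length at most $K$. This covers every optimizer that interacts with $\mathcal P$ at most $K$ times.

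In both cases the pseudo-distance from the advice to the truth is $\Gamma=V-U^+(S)$.

## 3 THEORETICAL RESULTS

All proofs are in the appendix.

### 3.1 Simulators at Zero Pseudo-Distance

#### 3.1.1 Motivating Example: Advice in $2\times M$ Games

Suppose the learner forecasts the optimizer's mixed strategy on a grid and is paid by the quadratic scoring rule. A constant fraction of the forecasts are *bonus* actions, and only these reward the optimizer. We arrange that all bonus forecasts offer the optimizer the same value of commitment.

Now pick a secret bonus forecast $s$ and charge the learner a fee for each of the other bonus forecasts. In the true game the fee is large enough that they are never best responses. In the simulator's game it is positive but tiny.

Both games have the same unique Stackelberg strategy, located next to $s$, so $\Gamma=0$. But the simulator can ignore a tiny fee for a very long time, so it does not reveal $s$. The optimizer must test the candidates on the true learner. A learner that adapts quickly gains negative regret during each test, and it can use this slack to withhold its answer in the next one. The elapsed time then doubles with every candidate.

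#### 3.1.2 The General Lower Bound

**Theorem 3.1.** *For each $N\ge2$ there is $c_N>0$ such that the following holds for all sufficiently small $v$ and every $K\ge1$. For every $T$-round optimizer with budget $K$, there are a $v$-regular game with $M=O_N(1/v)$ and a simulator with $\Gamma=0$ on which the optimizer is defeated*

1. *by an anytime no-regret learner, if $\ln T\le c_N/v$;*
2. *by a mean-based learner, if $\ln T\le c_Nv^{-\theta(N)}$.*

*The simulator's game and the true game have the same Stackelberg strategy and value, and their entries differ by $O_N(v^{2/(N-1)})$. The conclusion also holds with $U^+(\hat\alpha)$ in place of $U^-(\hat\alpha)$.*

Take $N=2$ and $v=\varepsilon$. Assumptions 2.1 and 3.9 of Handina et al. then hold with $\delta=0$ and $M=O(1/\varepsilon)$, yet $\exp(\Omega(1/\varepsilon))$ rounds are needed.

The proof of their Theorem 3.10 computes an *approximate* Stackelberg strategy of the simulator, whereas $\Gamma$ controls only the *exact* one. Our example does not affect the special case in which the simulator is no-regret for the true matrix $\mathbf B$.

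### 3.2 Payoff Predictions at Zero Pseudo-Distance

The previous obstacle disappears if the optimizer is told $S$ exactly. However, the learner may be indifferent at $S$, and $\Gamma$ says nothing about which perturbation breaks the tie favorably.

**Theorem 3.2.** *Fix $N\ge3$ and $0\le r<N$, and let $S$ be uniform on the last $N-r$ actions. There is $c_N>0$ such that the following holds for all sufficiently small $v$. For every $T$-round optimizer, there are a $v$-regular game with $M=O_N(1/v)$ and a prediction, both with Stackelberg strategy $S$, on which the optimizer is defeated*

1. *by an anytime no-regret learner, if $\ln T\le c_N/v$;*
2. *by a mean-based learner, if $r\ge3$ and $\ln T\le c_Nv^{-\theta(r)}$.*

The role of $r$ has a simple explanation. Near $S$, the average weight of an action in the support can be adjusted cheaply in either direction. The cumulative weights of the unused actions can only grow. Changing their proportions therefore multiplies their total weight, however small that total is.

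In high dimension the same effect is much stronger.

**Theorem 3.3.** *Let $d\ge26$, $N=2d+1$, $M=2d+2$ and $v=e^{-10d}$. For every optimizer with*
$$T\le\exp\big(e^{d/8}/40\big),$$
*there are a $v$-regular game and a prediction with $\Gamma=0$ on which a mean-based learner defeats it. All payoffs are multiples of $1/(20d)$, the Stackelberg strategy is pure, and $V=1$.*

In Theorems 3.2 and 3.3 the predicted game is itself $v$-regular. Both bounds therefore also hold with *unlimited* access to a simulator with $\Gamma=0$, namely a no-regret algorithm run on $\mathbf B_{pred}$.

### 3.3 Matching Upper Bounds

Let $0<\varepsilon\le1$ and $\ell=\ln(2NMC/(\varepsilon v))$.

**Theorem 3.4.** *In $v$-regular games, an optimizer without advice can find an $\varepsilon$-optimal strategy with*

1. *$\ln T\le\mathrm{poly}(N,\ell)/v$ against every anytime no-regret learner;*
2. *$\ln T\le\mathrm{poly}(N,\ell)\,v^{-\theta(N)}$ against every mean-based learner.*

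Part 1 is the query simulation of Brown et al. with the dependence on $v$ made explicit. It shows that $2^{2^{\Theta(N)}}$ is the right order in Theorem 3.3. Part 2 improves the exponent by grouping queries into batches and visiting each batch along a short tour.

**Theorem 3.5.** *Consider a $v$-regular game and a prediction with $\Gamma\le\delta$. Suppose the advised strategy has $r$ zero coordinates and all its other coordinates are at least $\mu$. Against every mean-based learner, the optimizer can find a $(\delta+\varepsilon)$-optimal strategy with*
$$\ln T=O\big(\ell\,(\ell/v)^{\theta(r)}+\ln(1/\mu)\big).$$
*In particular, $T=\mathrm{poly}(N,M,C,1/\varepsilon,1/v,1/\mu)$ when $r\le2$.*

## 4 CONCLUSION

The pseudo-distance $\Gamma$ certifies a single point of the simplex. A simulator need not reveal that point within any budget fixed in advance. A prediction reveals the point but not how to break ties there. Small $\Gamma$ does give polynomial interaction for predictions that leave at most two actions unused, provided the learner is mean-based. In every other case in our table, the worst case remains exponential in a power of $1/v$.

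## Appendix

**Limitations and Future Directions** Our lower bounds are worst-case over learners. They use two-phase versions of standard algorithms, because the exact mixed strategies of ordinary multiplicative weights reveal its payoff differences. Theorem 3.1 uses near-ties among the simulator's commitment values. Theorems 3.2 and 3.3 use ties among all learner actions at $S$. We leave open whether a version of $\Gamma$ that is stable under such ties characterizes useful advice. We also leave open the logarithmic factors in the exponents.

## A Proof details

### A.1 Two Learners That Hide an Action

A *hidden family* is a collection of games $(\mathbf A,\mathbf B_s)$, indexed by $s\in H$, in which the learner's actions are split into *plain* and *bonus* actions. The plain columns of $\mathbf B_s$ do not depend on $s$. The matrix $\mathbf A$ is nonnegative, and its plain columns are zero.

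Extend utilities linearly to $X\in\mathbb R^N_{\ge0}$ and put
$$\mathrm{lead}_s(X)=\max_{b\text{ bonus}}u_{B_s}(X,b)-\max_{b\text{ plain}}u_{B_s}(X,b),\qquad Z_s=\{X:\mathrm{lead}_s(X)>0\}.$$
We require the sets $Z_s$ to be pairwise disjoint. Let $X_t=\alpha_1+\dots+\alpha_t$.

Each of the following learners uses only plain actions until an *alarm* sounds, and uses all actions afterwards.

**Learner GA** runs projected online gradient ascent with step size $1/\sqrt{Mt}$. Its alarm sounds at the first $t$ at which its regret against all $M$ actions exceeds $4\sqrt{Mt}$.

The simplex has squared diameter $2$, and payoff vectors have squared norm at most $M$. The analysis of Zinkevich (2003) therefore bounds the regret against available actions by $2\sqrt{Mt}$ on every subinterval of $[1,t]$ that lies within one phase. The total regret is at most $4\sqrt{Mt}+2+2\sqrt{Mt}\le8\sqrt{Mt}$.

**Learner MW** plays each available $b$ in round $t$ with probability proportional to $\exp(u_{B_s}(X_{t-1},b)/\sqrt t)$. Its alarm sounds at the first $t$ with $\mathrm{lead}_s(X_t)>2$.

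To bound its regret, consider a phase with action set $D$ and let
$$\Phi_\eta(X)=\frac1\eta\ln\Big(\frac1{|D|}\sum_{b\in D}e^{\eta u_{B_s}(X,b)}\Big).$$
This potential is nondecreasing in $\eta$. It is at most $\max_{b\in D}u_{B_s}(X,b)$ and is within $(\ln M)/\eta$ of that maximum. By Hoeffding's lemma, the reward in round $t$ is at least $\Phi_\eta(X_t)-\Phi_\eta(X_{t-1})-\eta/2$ with $\eta=1/\sqrt t$.

Summing, the reward of a phase up to time $t$ is at least the increase in $\max_{b\in D}u_{B_s}(X,b)$ during the phase, minus $(1+\ln M)\sqrt t$. The lead is at most $4$ up to and including the alarm. So the regret is at most $4+2(1+\ln M)\sqrt t\le8\sqrt{Mt}$.

An action that trails the best action by more than $4t^{3/4}$ in cumulative payoff trails the best available action by at least $2t^{3/4}$. Its probability in round $t+1$ is at most $e^{-t^{1/4}}\le t^{-1/4}$. Hence MW is mean-based.

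A *null run* is a run in which the alarm is disabled. The learner's play in a null run does not depend on $s$. Call $s$ *exposed* if its alarm condition holds at some time $t\le T$ of the null run.

**Lemma A.1.** *Suppose every null run exposes at most $|H|/3-1$ indices, and the advice visible to the optimizer does not depend on $s$. Then every optimizer is defeated for some $s$.*

*Proof.* Fix the optimizer's random bits, and let $\hat\alpha$ be its output in the null run. At most one $Z_s$ contains $\hat\alpha$. So at least $2|H|/3$ indices $s$ are unexposed and have $\hat\alpha\notin Z_s$.

For each such $s$, the real run equals the null run and the optimizer earns zero. Some plain action is a best response to $\hat\alpha$, so $U^-(\hat\alpha)=0$. Averaging over the random bits and a uniform $s$ proves the claim. ∎

**Lemma A.2.** *Let $I$ be a set of rows and $m(X)=\sum_{i\in I}X_i$. Suppose $\mathrm{lead}_s\le2m$ on $Z_s$. Suppose also that $X_I/m(X)$ and $X'_I/m(X')$ have total variation distance at least $\rho$ whenever $X\in Z_s$, $X'\in Z_{s'}$ and $s\ne s'$. Then a null run of MW exposes at most $1+(\ln T)/\rho$ indices.*

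*Proof.* At an exposure, $1<m(X_t)\le T$. Consider exposures of two different indices, in order of time, with masses $m,m'$ and normalized vectors $x,x'$. Cumulative weights do not decrease, so $x'\ge(m/m')x$ coordinatewise. The total variation distance is therefore at most $1-m/m'$, which gives $m'\ge e^\rho m$. ∎

### A.2 The Forecasting Grid

For integers $n\ge2$ and $h\ge1$, let $L=4n^2h$ and define
$$\mathcal G=\{p\in\Delta_n:Lp\in\mathbb Z^n\},\qquad H=\{s\in\mathcal G:Ls_i\in\{4n,8n,\dots,4nh\}\text{ for all }i<n\}.$$
Then $|H|=h^{n-1}$, and every $s\in H$ has all coordinates at least $1/L$. Its *neighbors* $s+(e_i-e_j)/L$, for $i\ne j$, lie in $\mathcal G\setminus H$.

For $y\in\mathbb R^n$ put
$$m(y)=\sum_iy_i,\qquad f_p(y)=2\langle p,y\rangle-\|p\|^2m(y).$$
For $x\in\Delta_n$ this is the quadratic score, $f_p(x)=\|x\|^2-\|x-p\|^2\in[-1,1]$.

**Lemma A.3.**

*(a) Let $s\in H$, $y\in\mathbb R^n$, $m=m(y)$ and $z=y-ms$. Then*
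$$f_s(y)-f_{s+(e_i-e_j)/L}(y)=\frac{2m}{L^2}-\frac{2(z_i-z_j)}{L}.\tag{1}$$
*Some neighbor $p$ satisfies $f_s(y)-f_p(y)\le2m/L^2$. If $f_s(y)\ge f_p(y)$ for all neighbors $p$, then $m\ge0$ and $\|z\|_\infty\le m/L$.*

*(b) Let $p\in\mathcal G$ and $x\in p+(\Delta_n-p)/(4L)$. Then $f_p(x)>0$, and $f_p(x)\ge f_{p'}(x)+1/L^2$ for every other $p'\in\mathcal G$.*

*(c) For distinct $p,p'\in\mathcal G$ and any real $a$, some $i$ has $|f_p(e_i)-f_{p'}(e_i)-a|\ge2/L$.*

*Proof.* (a) Expanding gives (1). Ordering $i,j$ so that $z_i\ge z_j$ gives the second claim. If (1) is nonnegative for all $i\ne j$, then $|z_i-z_j|\le m/L$ for all $i\ne j$. The last claim follows because $\sum_iz_i=0$.

(b) We have $\|x-p\|\le\sqrt2/(4L)$ and $D:=\|p-p'\|\ge\sqrt2/L$. Hence $f_p(x)-f_{p'}(x)\ge D(D-2\|x-p\|)\ge1/L^2$. Also $f_p(x)\ge1/n-1/(8L^2)>0$.

(c) Up to an additive constant, the vector in question is $2(p-p')$. That vector has an entry at least $2/L$ and an entry at most $-2/L$. ∎

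**Lemma A.4.** *Let $y:\mathbb R^N\to\mathbb R^n$ be linear, with $m(y(\alpha))\le1$ on $\Delta_N$. Suppose the plain actions include every $p\in\mathcal G\setminus H$, with learner payoff $f_p(y(\alpha))/N$. Suppose one bonus action of $\mathbf B_s$ has payoff $f_s(y(\alpha))/N$, and no other bonus action ever beats all plain actions. Then:*

1. *The sets $Z_s$ are disjoint.*
2. *A null run of GA exposes at most $1+\log_2T$ indices.*
3. *If $y$ is a coordinate projection, a null run of MW exposes at most $1+L\ln T$ indices.*

*Proof.* Let $X\in Z_s$ and $m=m(y(X))$. Lemma A.3(a) gives $0<\mathrm{lead}_s(X)\le2m$ and $\|y(X)/m-s\|_\infty\le1/L$. Distinct points of $H$ differ by at least $8/L$ in some coordinate. This proves part 1, and part 3 follows from Lemma A.2 with $\rho=1/L$.

For part 2, the regret of the null run against plain actions is at most $2\sqrt{Mt}$. So an exposure of $s$ at time $t$ implies $\mathrm{lead}_s(X_t)>2\sqrt{Mt}\ge2$. Thus $X_t\in Z_s$ and $1<m(y(X_t))\le T$.

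Suppose distinct indices $s,s'$ are exposed at times $t<t'$. Write $Y=y(X_t)$, $Y'=y(X_{t'})$, $m=m(Y)$ and $m'=m(Y')$. Choose neighbors $p$ of $s$ and $p'$ of $s'$ with
$$f_p(Y)\ge f_s(Y)-2m/L^2,\qquad f_{p'}(Y')\ge f_{s'}(Y')-2m'/L^2.$$
We have $D:=\|p'-s\|\ge(4n-1)/L$ and $\|Y/m-s\|\le\sqrt n/L$. Therefore
$$f_s(Y)-f_{p'}(Y)\ge mD\,(D-2\sqrt n/L)\ge6m/L^2,$$
and so $f_p(Y)-f_{p'}(Y)\ge4m/L^2$.

Let $W$ be the learner's total reward through round $t'$. Compare it with action $p$ on $[1,t]$ and with action $p'$ on $[t+1,t']$. The interval regret bound gives
$$N\big(W+4\sqrt{Mt'}\big)\ \ge\ f_p(Y)+f_{p'}(Y'-Y)\ \ge\ f_{s'}(Y')+\frac{4m-2m'}{L^2}.$$
Since $s'$ is exposed at $t'$, the left side is less than $f_{s'}(Y')$. Hence $m'>2m$, which proves part 2. ∎

**Choice of parameters.** Given $n\le N$ and small $v$, take the largest $h$ with $(4L)^{1-n}/N\ge v$. Then
$$L=\Theta_N(v^{-1/(n-1)}),\qquad |H|=\Theta_N(1/v),\qquad|\mathcal G|=O_N(1/v).$$
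For a suitable $c_N>0$, the counts in Lemma A.4 are at most $|H|/3-1$ whenever
$$\ln T\le c_N/v\quad\text{for GA},\qquad\ln T\le c_Nv^{-\theta(n)}\quad\text{for MW}.\tag{2}$$

### A.3 Proof of Theorem 3.1

**The games.** Take $n=N$ and $y(\alpha)=\alpha$. The learner's actions are the points of $\mathcal G$, and those in $H$ are bonus actions. Against a bonus action $p$, the optimizer earns $(3+\alpha_1-p_1)/4$.

In the matrix $\mathbf B_s^\tau$, action $p$ pays the learner $(f_p(\alpha)-\tau_p)/N$. The fee is $\tau_p=\tau$ for $p\in H\setminus\{s\}$ and $\tau_p=0$ otherwise. The true matrix $\mathbf B_s$ has $\tau=3/L^2$. The simulator's matrix $\hat{\mathbf B}_s$ has $\tau=1/(KL^2)$. Their entries differ by at most $3/L^2=O_N(v^{2/(N-1)})$.

**Volumes and separation.** By Lemma A.3(a), each action with a fee in $\mathbf B_s$ is strictly beaten at every point by some plain action. Its region is therefore empty. By Lemma A.3(b), every other region of $\mathbf B_s$, and every region of $\hat{\mathbf B}_s$, has volume at least $(4L)^{1-N}\ge v$. By Lemma A.3(c), columns differ by at least $2/(NL)\ge v$.

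**The Stackelberg strategy.** Suppose a bonus action $p$ is a best response at $\alpha=p+z$, in either game. By (1), $z_1-z_j\le1/L-\tau_pL/2$ for all $j\ne1$. Summing over $j$ gives
$$Nz_1\le(N-1)(1/L-\tau_pL/2).$$
The optimizer thus earns at most $\frac34+\frac{N-1}{4NL}$. Equality requires $p=s$ and $z=z^*:=(e_1-\mathbf 1/N)/L$.

Conversely, $s+z^*\in\Delta_N$, and $s$ is a best response there. Indeed, every grid point has the form $s+k/L$ for an integer vector $k$ with sum zero, and
$$\|z^*-k/L\|^2-\|z^*\|^2=(\|k\|^2-2k_1)/L^2\ge0,$$
because $\|k\|^2\ge\|k\|_1\ge2k_1$. Both games therefore have the unique Stackelberg strategy $s+z^*$ and the same value. In particular, both are $v$-regular and $\Gamma=0$.

**The simulator.** The simulator runs gradient ascent on all actions, with step size $1/\sqrt{Mt}$. It computes its first $K$ payoff vectors with no fees and all later ones from $\hat{\mathbf B}_s$. Its regret for $\hat{\mathbf B}_s$ is at most $2\sqrt{Mt}+2K\tau\le2\sqrt{Mt}+2$. Its outputs on histories of length at most $K$ do not depend on $s$.

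Lemmas A.1 and A.4, together with (2), now give both lower bounds.

Finally, Lemma A.3(a) shows that even the closed sets $\{\alpha\in\Delta_N:\mathrm{lead}_s(\alpha)\ge0\}$ are disjoint. Using them in place of $Z_s$ in the proof of Lemma A.1 gives $U^+(\hat\alpha)=0$. ∎

### A.4 Proof of Theorem 3.2

**The games.** Define linear forms
$$y_i(\alpha)=\alpha_i\quad(i\le r),\qquad y_i(\alpha)=\alpha_i-\alpha_N\quad(r<i<N).$$
Their only common zero in $\Delta_N$ is $S$. Take $n=N-1$ for part 1 and $n=r$ for part 2. Let $y=(y_1,\dots,y_n)$, $m=m(y)$ and $J=\{n+1,\dots,N-1\}$. Then $m\le1$ on $\Delta_N$, and in part 2 the map $y$ is a coordinate projection.

The matrix $\mathbf B_s$ has the following columns, all with entries in $[-1,1]$:

- a plain action for each $p\in\mathcal G\setminus H$, with payoff $f_p(y)/N$;
- a plain action for each $i\in J$, with payoff $-y_i/N$;
- one bonus action, with payoff $f_s(y)/N$.

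Against the bonus action, the optimizer earns
$$\frac34-\frac{\varphi}{4N^2},\qquad\text{where }\varphi=Nm+\sum_{i\in J}y_i.$$
This does not depend on $s$, and it lies in $[1/2,1]$ because $|\varphi|\le N^2$.

**The Stackelberg strategy.** All learner actions tie at $S$, so $U^+(S)=3/4$.

Suppose the bonus action is a best response at $\alpha$. Lemma A.3(a) gives $m\ge0$ and $y\ge0$, and hence $f_s(y)\le m$. Comparing with action $i\in J$ gives $y_i\ge-m$. Thus $\varphi\ge(N-|J|)m\ge0$. If $\varphi=0$, then $m=0$ and all the forms $y_i$ vanish, so $\alpha=S$. Hence $S$ is the unique Stackelberg strategy for every $s$.

**Volumes.** The simplex $\mathrm{conv}(e_1,\dots,e_{N-1},S)$ has volume $S_N\ge1/N$. On it, $y_1,\dots,y_{N-1}$ are the barycentric coordinates of $e_1,\dots,e_{N-1}$. So the actions in $J$ have nonpositive payoff there, and a uniform point makes $y/m$ uniform on $\Delta_n$. By Lemma A.3(b), each grid action, including the bonus action, has a region of volume at least $(4L)^{1-n}/N\ge v$.

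The set $J$ can be nonempty only in part 2, where all entries of $N\mathbf B_s$ lie in $[-1,1]$. For $i\in J$, let $\alpha^\circ$ be uniform on $\mathrm{supp}(S)\setminus\{i\}$. In $N\mathbf B_s$, action $i$ earns at least $1/N$ at $\alpha^\circ$, and all other actions earn zero. So $i$ is the best response throughout $\alpha^\circ+(\Delta_N-\alpha^\circ)/(3N)$. This set has volume $(3N)^{1-N}$, which is at least $v$ for small $v$.

**Separation.** Grid columns differ by at least $2/(NL)\ge v$, by Lemma A.3(c). For $i\in J$, column $i$ has entry $-1/N$ in row $i$, and all other columns are zero in that row. The games are therefore $v$-regular.

**The advice.** Fix $s_0\in H$ and give the prediction $\mathbf B_{s_0}$ in every game. It has $\Gamma=0$ and does not depend on $s$. Lemmas A.1 and A.4, together with (2), complete the proof. ∎

### A.5 Proof of Theorem 3.3

Split $I=\{1,\dots,2d\}$ into $d$ pairs, and consider the $2^d$ sets that contain one element of each pair. By Hoeffding's inequality, each of these sets shares more than $3d/4$ elements with at most $2^de^{-d/8}$ of them. A greedy choice therefore gives a family $H$ with $|H|\ge e^{d/8}$ and $|s\cap s'|\le3d/4$ for distinct $s,s'\in H$.

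**The games.** Write $\alpha(s)=\sum_{j\in s}\alpha_j$ and $m=\alpha(I)$. The learner has:

- a plain action $0$, with payoff $m/d$;
- a plain action $j$ for each $j\in I$, with payoff $\alpha_j$;
- a bonus action, with payoff $(\alpha(s)+m/20)/d$.

Against the bonus action, the optimizer earns $1-m/2$. All learner actions tie at $e_N$. So $e_N$ is the unique Stackelberg strategy for every $s$, and $V=1$. Any fixed $\mathbf B_{s_0}$ is therefore a prediction with $\Gamma=0$. Distinct columns differ by at least $1/(20d)\ge v$.

**Volumes.** Best responses depend only on the direction of $\alpha_I$. For uniform $\alpha$, this is distributed as the direction of a vector $E$ of $2d$ independent standard exponential variables.

For $F\subseteq I$, consider the event that $E_j\in[1,21/20]$ for $j\in F$ and $E_j\in[0,1/20]$ for $j\notin F$. It has probability at least $(e^{-2}/20)^{2d}\ge v$. Evaluate the payoffs at $E$ on this event.

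- If $F=s$, then $m\ge E(s)\ge d$ and $E(I\setminus s)\le d/20\le m/20$. The bonus action earns at least $\max(m/d,\,21/20)$, so it is a best response.
- If $F=I$, then $m/d\ge2$ and $E(I\setminus s)\ge d\ge m/20$. So action $0$ is a best response.
- If $F=\{j\}$, then $m/d\le1/d+1/10$. Action $j$ earns at least $1$ and all others earn less.

Hence the games are $v$-regular.

**Exposures.** For $X\in Z_s$, comparison with action $0$ gives $0<\mathrm{lead}_s(X)\le m/(20d)$. The vector $x=X_I/m$ satisfies $x(s)>19/20$ and $x_j<21/(20d)$ for all $j$. If $x'$ arises in the same way from $Z_{s'}$ with $s'\ne s$, then
$$x'(s)\le\frac{3d}4\cdot\frac{21}{20d}+\frac1{20}=\frac{67}{80}<x(s)-\frac1{10}.$$
So the sets $Z_s$ are disjoint, and Lemma A.2 applies with $\rho=1/10$. A null run of MW exposes at most $1+e^{d/8}/4$ indices. This is at most $|H|/3-1$, because $e^{d/8}\ge24$. Lemma A.1 completes the proof. ∎

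### A.6 Tools for the Upper Bounds

A *$\xi$-response* to $x$ is an action whose learner payoff at $x$ is within $\xi$ of the best.

**Lemma A.5.** *Let $0<\xi\le1$, and suppose $t\ge t_0:=(8MC/\xi)^4$ rounds have been played, with average optimizer strategy $\bar x$.*

*(a) Against an anytime no-regret learner, a $\xi$-response to any $x$ can be found by round $6Mt/\xi$.*

*(b) Against a mean-based learner, a $(\xi/2)$-response to any $x$ with positive coordinates can be found by round $t\max_i(\bar x_i/x_i)+2$. At that time the average strategy is $x$.*

*Proof.* From round $t_0$ on, $\gamma_t\le\xi/(8M)$.

(a) Play $x$ for $k=t\lceil4M/\xi\rceil$ rounds. The first $t$ rounds contribute at least $-2t$ to the regret against a best response to $x$. The learner's average shortfall during the $k$ new rounds is therefore at most
$$\frac{\gamma_{t+k}(t+k)+2t}{k}\le\frac\xi M.$$
The action with the largest average probability in these rounds has average probability at least $1/M$. It is therefore a $\xi$-response.

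(b) Let $t'=\lfloor t\max_i(\bar x_i/x_i)\rfloor+1$. The vector $(t'x-t\bar x)/(t'-t)$ is a mixed strategy, and playing it through round $t'$ makes the average equal to $x$. Play $x$ once more. The learner's most likely action in that round has probability at least $1/M>\gamma_{t'}$, so it is a $\gamma_{t'}$-response. ∎

The next lemma is the classical bound on tours through points in a cube (Few, 1955), applied in logarithmic coordinates.

**Lemma A.6.** *Any $q$ points of $\Delta_n$ with all coordinates at least $\kappa$ can be ordered as $x^1,\dots,x^q$ so that*
$$\sum_{j<q}\ln\max_i\big(x^j_i/x^{j+1}_i\big)\le16\,q^{\theta(n)}\ln(1/\kappa).$$

*Proof.* The case $n=1$ is trivial. Otherwise let $\Lambda=\ln(1/\kappa)$, and map $x$ to $z=(\ln(x_i/x_n))_{i<n}\in[-\Lambda,\Lambda]^{n-1}$. Since $1/x_n=1+\sum_{i<n}e^{z_i}$, we have $\ln\max_i(x_i/x_i')\le2\|z-z'\|_\infty$.

Divide the cube into $k^{n-1}$ equal cells, where $k=\lfloor q^{1/(n-1)}\rfloor$. Visit the points cell by cell, along a snake path through adjacent cells. The total $\ell_\infty$ length is at most $(q+k^{n-1})\cdot2\Lambda/k\le8\Lambda q^{\theta(n)}$. ∎

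We also use an elementary fact. If $g$ is affine on $[0,1]$ and $|g(1)|\ge a>0$, then
$$\text{the set }\{u\in[0,1]:|g(u)|\le\xi\}\text{ has length at most }4\xi/a.\tag{3}$$
This is trivial for $\xi>a/2$. Otherwise, if the set is nonempty, the slope of $g$ is at least $a/2$ in absolute value.

**Lemma A.7.** *In a $v$-regular game, draw $q=\lceil v^{-1}\ln(20/v)\rceil$ independent uniform points of $\Delta_N$. Put $\kappa=v/(80qN(M^2+N))$. With probability at least $9/10$, all of the following hold:*

- *every nonempty region contains a sample;*
- *every coordinate of every sample is at least $\kappa$;*
- *at every sample, the payoffs of any two learner actions differ by at least $\kappa$.*

*Proof.* Distinct regions overlap in measure zero, so at most $1/v$ of them are nonempty. The probability of missing one is at most $v^{-1}e^{-qv}\le1/20$.

For any $i$, a uniform point can be written as $x=ue_i+(1-u)x'$, where $u$ is independent of $x'$ and has density at most $N$. By (3), $\Pr(|\langle w,x\rangle|\le\kappa)\le4N\kappa/v$ whenever $\|w\|_\infty\ge v$. Apply this to the coordinate vectors and to the differences of columns of $\mathbf B$. A union bound over all samples gives failure probability at most $1/20$. ∎

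### A.7 Proof of Theorem 3.4

**Batches.** Suppose at least $\max(t_0,q)$ rounds have been played, and we want $\xi$-responses to at most $q$ given points.

Against an anytime no-regret learner, Lemma A.5(a) obtains them while increasing $\ln t$ by at most $q\ln(6M/\xi)$.

Against a mean-based learner, first replace each point $x$ by $(1-\xi/8)x+(\xi/8)\mathbf 1/N$. This changes payoff differences by at most $\xi/2$. Order the new points by Lemma A.6 and visit them using Lemma A.5(b). The first move costs a factor of at most $8N/\xi$. The additive terms together cost a factor of at most $(1+2/q)^q\le e^2$. So $\ln t$ increases by $O(q^{\theta(N)}\ln(8N/\xi))$.

It remains to solve the game with $\mathrm{poly}(N,\ell)$ batches and with $\ln(1/\xi)\le\mathrm{poly}(N,\ell)$.

**Locating the regions.** Assume the event of Lemma A.7. One batch with $\xi\le\kappa/2$ identifies the best response at every sample. For each nonempty $R_b$, fix a sample $a_b\in R_b$. Within the affine hull of $\Delta_N$, the region $R_b$ contains the ball of radius $\kappa/(2N)$ around $a_b$.

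**Testing membership.** Fix $\lambda\in(0,1)$. Given a point $x$ of the affine hull, reject it if $x\notin\Delta_N$. Otherwise obtain a $(\lambda\kappa/2)$-response to $x'=(1-\lambda)x+\lambda a_b$, and accept if that response is $b$.

If $x\in R_b$, then $b$ leads every other action by at least $\lambda\kappa$ at $x'$, so the test accepts. If the test accepts, then $(1-\lambda)x'+\lambda a_b\in R_b$, so $x$ is within distance $3\lambda$ of $R_b$.

**Optimizing.** We use the reduction from weak optimization to weak membership (Grötschel et al., 1988, Section 4.3), in the following form.

> Let $R$ be a convex body of dimension less than $N$ and diameter at most $2$, containing a given ball of radius $\rho$. Suppose an oracle, given a tolerance, accepts all points of $R$ and rejects all points farther than that tolerance from $R$. Given a linear objective of norm at most $N$ and $\eta\in(0,1)$, a deterministic algorithm finds a point within distance $\eta$ of $R$ whose objective is at least the maximum over $R$ minus $\eta$. It makes at most $Q=\mathrm{poly}(N,\ln(1/(\rho\eta)))$ oracle calls, each with tolerance at least $e^{-Q}$.

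Apply this to every nonempty $R_b$, with objective $u_A(\cdot,b)$, accuracy $\eta=\varepsilon\kappa/(16N)$ and $\lambda=e^{-Q}/3$. Run these algorithms in lockstep. There are at most $q$ of them, so together they need $Q$ batches, with $\xi=\lambda\kappa/2$.

Project the result for $b$ onto $\Delta_N$ to get a point $z_b$, which is still within $\eta$ of $R_b$. Let $\hat\alpha_b=(1-\varepsilon/4)z_b+(\varepsilon/4)a_b$. At $\hat\alpha_b$, action $b$ leads every other action by at least $\varepsilon\kappa/4-2\sqrt N\eta>0$. Hence
$$U^-(\hat\alpha_b)=u_A(\hat\alpha_b,b)\ge\max_{R_b}u_A(\cdot,b)-(1+\sqrt N)\eta-\varepsilon/2\ge\max_{R_b}u_A(\cdot,b)-\varepsilon.$$
Output the strategy $\hat\alpha_b$ with the largest $u_A(\hat\alpha_b,b)$. ∎

### A.8 Proof of Theorem 3.5

**The queries.** Draw $x^1,\dots,x^q$ as in Lemma A.7, and assume the event of that lemma. Let $I$ be the set of zero coordinates of $S$. Put $m_j=\sum_{i\in I}x^j_i$, or $m_j=1$ if $I$ is empty. Then $\kappa\le m_j\le1$.

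Draw $\zeta_1,\dots,\zeta_q$ independently and uniformly from $[1,1+1/q]$, and set
$$\lambda=\frac{\varepsilon\mu\kappa}{8q},\qquad\lambda_j=\frac{\lambda\zeta_j}{m_j}\le\frac{\varepsilon\mu}{4q},\qquad\alpha^j=(1-\lambda_j)S+\lambda_jx^j.$$
Dividing by $m_j$ gives all the $\alpha^j$ nearly the same mass on $I$. Obtain a $\xi$-response $b_j$ to each $\alpha^j$, where $\xi=\kappa\lambda/(40q^2M^2)$. Output the $\alpha^j$ that maximizes $u_A(\alpha^j,b_j)$.

**Correctness.** Each $\lambda_j$ is uniform on an interval of length at least $\lambda/q$. By (3) with $a=\kappa$, two given actions have payoffs within $\xi$ of each other at $\alpha^j$ with probability at most $4\xi q/(\kappa\lambda)$. By a union bound, except with probability $1/10$, every $b_j$ is the unique best response to $\alpha^j$.

Let $b^*$ be a best response to $S$ with $u_A(S,b^*)\ge V-\delta$. Its region is nonempty, so it contains some sample $x^j$. By convexity it also contains $\alpha^j$. Therefore
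$$U^-(\alpha^j)=u_A(\alpha^j,b^*)\ge V-\delta-2\lambda_j\ge V-\delta-\varepsilon.$$
The output is at least this good. The overall success probability is at least $4/5$.

**Number of rounds.** For $i\notin I$ and any $j,k$,
$$\frac{\alpha^j_i}{\alpha^k_i}\le\frac{1+1/(4q)}{1-1/(4q)}\le1+\frac1q.$$
For $i\in I$ we have $\alpha^j_i=\lambda\zeta_j\hat x^j_i$, where $\hat x^j=x^j_I/m_j\in\Delta_r$ has all coordinates at least $\kappa$. Hence $\alpha^j_i/\alpha^k_i\le(1+1/q)\,\hat x^j_i/\hat x^k_i$.

Order the queries by applying Lemma A.6 to the points $\hat x^j$, or arbitrarily if $r=0$. Play the first query for $\lceil\max(t_0,q)\rceil$ rounds, and then visit all queries using Lemma A.5(b). This gives
$$\ln T\le\ln\max(t_0,q)+16\,q^{\theta(r)}\ln(1/\kappa)+O(1).$$
The theorem follows because $q=O(\ell/v)$, $\ln(1/\kappa)=O(\ell)$ and $\ln t_0=O(\ell+\ln(1/\mu))$. ∎
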